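# Compactness versus tightness in cost-independent linearizations of the maximum quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, within a factor $O(\log^2 n)$, the smallest integrality gap of a cost-independent linearization with $r$ constraints for the maximum Koopmans-Beckmann problem of order $n$ with non-negative data. The result holds for $4n^2\le r\le n^4$, with sign constraints not counted and any number of auxiliary continuous variables allowed. The trade-off has five regimes, two of which are plateaus. Liberti's compact linearization lies at the start of the second plateau: its $O(\sqrt n)$ gap requires $n^{3-o(1)}$ constraints, and a smaller exponent requires more than $n^{7/2}$. The first plateau starts at a linearization with only $O(n^{7/3})$ equations and gap $O(n^{2/3})$.

**Keywords:** quadratic assignment problem – linearization – integrality gap.

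## 1 Introduction

Products of binary variables are commonly linearized with three inequalities each (Fortet, 1960). Liberti (2007) proposed to replace these, in the presence of assignment constraints, by equations obtained by multiplying those constraints by problem variables. His general validity conditions were later corrected and extended (Mallach, 2018, 2021). For the Quadratic Assignment Problem (QAP) of order $n$, this compact linearization gives the formulation of Frieze and Yadegar (1983), in the symmetric form of Adams and Johnson (1994). The number of constraints drops from $\Theta(n^4)$ to $\Theta(n^3)$, the relaxation becomes tighter, and the same constraints serve for every objective function.

Liberti (2007, Sect. 3.1) points out that further gains in compactness may cost relaxation strength. We measure strength by the worst-case integrality gap for maximization with non-negative data. (For minimization it is already **NP**-hard to decide whether the optimum is zero, cf. (Sahni and Gonzalez, 1976).) For costs of the form of Koopmans and Beckmann (1957), the gap of the compact linearization is $O(\sqrt n)$ (Makarychev et al., 2014), and this is tight up to a logarithmic factor (Nagarajan and Sviridenko, 2009). Both results concern that one formulation.

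Dyer et al. (1986) bound the value of an arbitrary linear program in terms of its number of equations, and apply this to the QAP. They need independent random costs, which Koopmans-Beckmann costs are not. Lower bounds for approximate extended formulations (Braun et al., 2015) count all inequalities, including sign constraints. By that measure the usual and compact linearizations both have size $\Theta(n^4)$.

In this paper we determine the trade-off over all cost-independent linearizations. The best gap attainable with $r$ constraints lies between $\Omega(\Gamma/\log^2 n)$ and $O(\Gamma)$, where $\Gamma=\Gamma(n,r)$ is given in Table 1.

| Number of constraints | $\Gamma(n,r)$ | Flow graph in the lower bound |
|---|---|---|
| $4n^2\le r\le n^{7/3}$ | $n^3/r$ | star |
| $n^{7/3}\le r\le n^{8/3}$ | $n^{2/3}$ | complete bipartite graph |
| $n^{8/3}\le r\le n^{3}$ | $n^2/\sqrt r$ | complete bipartite graph |
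| $n^{3}\le r\le n^{7/2}$ | $\sqrt n$ | random graph |
| $n^{7/2}\le r\le n^{4}$ | $n^4/r$ | random graph |

**Table 1.** The trade-off for non-negative Koopmans-Beckmann costs. The distance graph in the lower bound is always random.

The first four upper bounds are attained by sums of the compact linearization equations, without new variables. The fifth uses exponentially many auxiliary variables. The lower bounds allow arbitrary real coefficients and auxiliary variables, and persist if the whole usual linearization is added free of charge.

Independence of the costs is essential, since aggregation with optimal dual multipliers preserves the bound for any single objective (see e.g. (Punnen and Kaur, 2024)). In particular, our results do not concern formulations which carry the costs in their constraints, such as that of Kaufman and Broeckx (1978).

Section 2 defines linearizations and their gaps. Section 3 gives the constructions and Section 4 the lower bounds. Section 5 combines them, for Koopmans-Beckmann costs and for general costs.

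We use the following conventions: (a) $[n]=\{1,\dots,n\}$; (b) $n$ is larger than a suitable absolute constant; (c) the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute; (d) for a matrix, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of the vector of its entries.

## 2 Usual and compact linearizations

Let $x_{ij}=1$ if facility $i$ is placed at location $j$, so that

$$\forall i\in[n]\ \ \sum_j x_{ij}=1,\qquad \forall j\in[n]\ \ \sum_i x_{ij}=1. \tag{1}$$

We regard the facilities and locations as $2n$ distinct *vertices*, and call a facility-location pair a *cell*. Let $Q$ be the set of quadruples $e=(i,j,k,l)\in[n]^4$ with $i\ne k$ and $j\ne l$. The cell $(i,j)$ is the *centre* of $e$, and the cell $(k,l)$ is its *leaf*.

The product $x_{ij}x_{kl}$ is represented by a variable $w_{ijkl}\ge0$. The symbols $w_{ijkl}$ and $w_{klij}$ denote the same variable, and sums involving $w$ run over quadruples in $Q$ only. For $S\subseteq Q$, the *weight* of $S$ is $w(S)=\sum_{e\in S}w_e$.

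For $c\in\mathbb R_+^Q$, the optimal value of the QAP is

$$v(c)=\max_\pi\sum_{i\ne k}c_{i\,\pi(i)\,k\,\pi(k)},$$

where $\pi$ ranges over the permutations of $[n]$. The costs are of *Koopmans-Beckmann* (KB) type if $c_{ijkl}=a_{ik}b_{jl}$ for non-negative matrices $a$ (flows) and $b$ (distances).

The usual linearization consists of the inequalities

$$w_{ijkl}\le x_{ij},\qquad w_{ijkl}\le x_{kl},\qquad w_{ijkl}\ge x_{ij}+x_{kl}-1, \tag{2}$$

and the compact linearization consists of the equations

$$\forall i,j,\ k\ne i\ \ \sum_l w_{ijkl}=x_{ij},\qquad \forall i,j,\ l\ne j\ \ \sum_k w_{ijkl}=x_{ij}. \tag{3}$$

**Definition 1.** A *linearization* $L$ is a finite system of linear equations and inequalities in non-negative variables $x,w,u$ which includes (1) and has the following property: for every permutation matrix $x$ the system has a solution, and each such solution satisfies $w_{ijkl}=x_{ij}x_{kl}$ on $Q$. The vector $u$ of auxiliary continuous variables may have any length. The *size* of $L$ is the number of its constraints other than (1) and the sign constraints.

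Let $v(L,c)$ be the supremum of $\sum_{e\in Q}c_ew_e$ over the continuous relaxation of $L$, that is, over all its real solutions. We write $\gamma(L)$ for the supremum of $v(L,c)/v(c)$ over non-zero KB costs, and $\gamma^*(L)$ for the supremum over all non-zero $c\ge0$. Thus the system is fixed before the costs are chosen, and $1\le\gamma(L)\le\gamma^*(L)$.

Allowing a non-negative linear term in the objective would increase either gap by at most 1, because the assignment polytope is integral.

## 3 Aggregated linearization

Let $q\in[n]$ and $g=\lceil n/q\rceil$. Partition $[n]$ into groups $N_1,\dots,N_q$ of at most $g$ elements each. The system $L_q$ consists of (1), the sign constraints, and

$$\forall i,j\in[n],\ t\in[q]\quad \sum_{k\in N_t}\sum_l w_{ijkl}=|N_t\setminus\{i\}|\,x_{ij} \tag{4}$$

$$\forall i,j\in[n],\ t\in[q]\quad \sum_{l\in N_t}\sum_k w_{ijkl}=|N_t\setminus\{j\}|\,x_{ij} \tag{5}$$

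$$\forall i<k\quad \sum_{j,l}w_{ijkl}=1 \tag{6}$$

$$\forall j<l\quad \sum_{i,k}w_{ijkl}=1 \tag{7}$$

$$\forall i,l\in[n]\quad \sum_{j,k}w_{ijkl}=1-x_{il}. \tag{8}$$

By the symmetry of $w$, (6) and (7) also hold for $i>k$ and $j>l$.

**Theorem 1.** *$L_q$ is a linearization of size at most $2(q+1)n^2$.*

*Proof.* Each of (4)-(8) is a sum of equations (3), simplified by (1). Hence the products of any permutation matrix satisfy them.

Conversely, let $(x,w)$ be a solution in which $x$ is a permutation matrix. By (4), $w_{ijkl}=0$ if $x_{ij}=0$. By symmetry the same holds if $x_{kl}=0$. This leaves one variable in each equation (6), namely the one with $x_{ij}=x_{kl}=1$, and it equals 1.

The number of equations is $2qn^2+n(n-1)+n^2$. □

### 3.1 Rounding

Fix a point $(x,w)$ of the continuous relaxation of $L_q$. By (4) and (5),

$$\forall i,j,k\ \ \sum_l w_{ijkl}\le g\,x_{ij},\qquad \forall i,j,l\ \ \sum_k w_{ijkl}\le g\,x_{ij}. \tag{9}$$

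The first lemma is a version of the star rounding in (Makarychev et al., 2014, Sect. 3.1). We prove it in the form we need.

**Lemma 1.** *Let $y\in\mathbb R^Q_+$, not necessarily symmetric, satisfy:*

*(i) $\sum_l y_{ijkl}\le x_{ij}$ for all $i,j,k$, and $\sum_k y_{ijkl}\le x_{ij}$ for all $i,j,l$;*

*(ii) for each vertex, the sum of $y_e$ over the quadruples $e$ whose leaf contains it is at most 1.*

*Then $\sum_e c_ey_e\le512\,v(c)$ for all $c\ge0$.*

*Proof.* Let $\varepsilon=1/16$. Select each cell $(i,j)$ with probability $\varepsilon x_{ij}$. Select each quadruple $e$ with centre $(i,j)$ with probability $\varepsilon y_e/x_{ij}$, read as 0 if $x_{ij}=0$. All selections are independent. Call $e$ *active* if both $e$ and its centre are selected. This has probability $\varepsilon^2y_e$.

We discard an active $e$ if one of its four vertices lies in a selected cell other than its centre, or in the leaf of another active quadruple. Given that $e$ is active, the expected number of offending objects is at most:

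- $4\varepsilon$ for selected cells, by (1);
- $4\varepsilon^2$ for active quadruples with a different centre, by (ii);
- $2\varepsilon$ for active quadruples with the same centre, by (i), since their leaves can meet only the leaf of $e$.

The total is below $1/2$. So $e$ is active and not discarded with probability at least $y_e/512$.

Any two cells of the remaining active quadruples are equal or disjoint, so some permutation contains them all. Its value is at least the total cost of these quadruples. Taking expectations proves the claim. □

The next lemma shows that any set of quadruples of small weight can be rounded with a loss that is only additive in $g$. It is the source of the plateau at $n^{2/3}$.

**Lemma 2.** *If $S\subseteq Q$ and $w(S)\le\Lambda$, then for all $c\ge0$*

$$\sum_{e\in S}c_ew_e\le1024\,(g+16\sqrt\Lambda)\,v(c).$$

*Proof.* We may assume that $S\neq\emptyset$ and $w_e>0$ on $S$. Call a vertex *heavy* if the quadruples of $S$ containing it have weight more than $8\sqrt\Lambda$. Each quadruple has four vertices, so at most $\sqrt\Lambda/2$ vertices are heavy.

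By (6)-(8) and symmetry, the quadruples with a prescribed vertex in the centre and a prescribed vertex in the leaf have weight at most 1. Hence the set $S'\subseteq S$ of quadruples with a heavy vertex in both cells has weight at most $\Lambda/4$.

In each quadruple of $S\setminus S'$, mark one cell with no heavy vertex. For each vertex, the quadruples whose marked cell contains it have weight at most $8\sqrt\Lambda$. Repeat the procedure with $S'$ and $\Lambda/4$ in place of $S$ and $\Lambda$. After finitely many rounds every quadruple of $S$ has a marked cell. For each vertex, the quadruples whose marked cell contains it now have weight at most

$$8\sqrt\Lambda\,(1+\tfrac12+\tfrac14+\cdots)=16\sqrt\Lambda.$$

Let $y=w/(g+16\sqrt\Lambda)$ on the quadruples whose leaf is marked, and $y=0$ elsewhere. By (9) and the last bound, Lemma 1 applies. For the quadruples whose centre is marked, exchange the two cells in both the quadruples and the costs. This changes neither $w$ nor $v(c)$, so Lemma 1 applies again. Adding the two estimates gives the result. □

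### 3.2 Relaxation strength

**Theorem 2.** *$\gamma^*(L_q)=O(n)$ and $\gamma(L_q)=O\big(\min\{g+n^{2/3},\ \sqrt{ng}\}\big)$.*

*Proof.* By (6), $w(Q)\le n^2$. The first claim is therefore Lemma 2 with $S=Q$. From now on let $c_{ijkl}=a_{ik}b_{jl}$ be non-zero.

*The bound $g+n^{2/3}$.* Put $A=\sum_{i\ne k}a_{ik}$ and $B=\sum_{j\ne l}b_{jl}$. A uniformly random permutation shows that $v(c)\ge AB/n^2$.

Let $S$ be the set of quadruples with $b_{jl}>B/n^{4/3}$. By (6),

$$\sum_{e\notin S}c_ew_e\le AB/n^{4/3}\le n^{2/3}v(c).$$

At most $n^{4/3}$ pairs $(j,l)$ occur in $S$, so $w(S)\le n^{4/3}$ by (7). By Lemma 2, $S$ contributes $O(g+n^{2/3})\,v(c)$.

*The bound $\sqrt{ng}$.* We adapt the division into heavy and light edges of Makarychev et al. (2014), who treat $g=1$. Put

$$\Delta=\sqrt{n/g}\ge1,\qquad A_k=\sum_{i\ne k}a_{ik},\qquad B_l=\sum_{j\ne l}b_{jl}.$$

Let $S_1$ be the set of quadruples with $a_{ik}>A_k/\Delta$, and $S_2$ the set of those with $b_{jl}>B_l/\Delta$. Let $S_3$ contain all other quadruples of positive cost.

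For each $k$, at most $\Delta$ indices $i\neq k$ have $a_{ik}>A_k/\Delta$. By (9) and symmetry, the quadruples of $S_1$ with leaf $(k,l)$ thus have weight at most $g\Delta\,x_{kl}$. So the restriction of $w/(g\Delta)$ to $S_1$ satisfies the hypotheses of Lemma 1, and $S_1$ contributes at most $512\,g\Delta\,v(c)$. The same argument applies to $S_2$.

For $S_3$, define

$$x'_{kl}=\sum_{i,j:\ (i,j,k,l)\in S_3}w_{ijkl}\,\min\Big\{\frac{a_{ik}}{A_k},\frac{b_{jl}}{B_l}\Big\}.$$

Bounding the minimum by its first term and using (6) gives $\sum_l x'_{kl}\le1$. The second term and (7) give $\sum_k x'_{kl}\le1$. Thus $x'$ is a fractional bipartite matching.

On $S_3$ both ratios are at most $1/\Delta$, so their product is at most their minimum divided by $\Delta$. By the integrality of the bipartite matching polytope, some permutation $\sigma$ satisfies

$$\sum_{e\in S_3}c_ew_e\le\frac1\Delta\sum_{k,l}A_kB_l\,x'_{kl}\le\frac1\Delta\sum_kA_kB_{\sigma(k)}. \tag{10}$$

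Put each facility in a set $R$ independently with probability $1/2$. Obtain $\pi$ from $\sigma$ by reassigning the locations $\sigma(R)$ to $R$ uniformly at random. Let $i\ne k$ and $j\ne\sigma(k)$. With probability at least $1/8$ we have $k\notin R$ and $i,\sigma^{-1}(j)\in R$. Hence $\pi(k)=\sigma(k)$ and $\pi(i)=j$ with probability at least $1/(8n)$. It follows that

$$v(c)\ge\frac1{8n}\sum_kA_kB_{\sigma(k)}.$$

Together with (10), this bounds the gap by $1024\,g\Delta+8n/\Delta=1032\sqrt{ng}$. □

### 3.3 Auxiliary variables

The last construction is compact on the constraint side only. Its purpose is to show that the lower bounds of Section 4 remain tight for large $r$.

**Theorem 3.** *For each $q\in[n]$ there is a linearization $L'_q$, with $n!$ auxiliary variables and size at most $q^4+4n^2+1$, such that $\gamma^*(L'_q)\le\lceil n/q\rceil^4$.*

*Proof.* A *box* is a non-empty set of the form $Q\cap(N_{t_1}\times N_{t_2}\times N_{t_3}\times N_{t_4})$. For a box $F$ and a permutation $\pi$, let $m(F,\pi)$ be the number of quadruples $(i,\pi(i),k,\pi(k))$ in $F$. Add to $L_1$ a variable $u_\pi\ge0$ for each permutation, and the equations

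$$\sum_\pi u_\pi=1,\qquad w(F)=\sum_\pi m(F,\pi)\,u_\pi\quad\text{for every box }F.$$

By Theorem 1, this is a linearization of the stated size.

Let $c_F=\max_{e\in F}c_e$. The new equations imply that $v(L'_q,c)\le\sum_Fc_F\,m(F,\pi)$ for some $\pi$.

Let $\rho,\rho'$ be independent and uniform among the permutations that preserve every group. For $(i,j,k,l)\in F$, the quadruple $(\rho(i),\rho'(j),\rho(k),\rho'(l))$ is uniform in $F$. Its expected cost is therefore at least $c_F/g^4$. Hence the permutation $\rho'\pi\rho^{-1}$ has expected value at least $g^{-4}\sum_Fc_F\,m(F,\pi)$. □

## 4 Lower bounds

Throughout this section, $4n^2\le r\le n^4$. We fix a linearization $L$ in which at most $r$ constraints contain a $w$ variable, not counting the inequalities (2) and the bounds $0\le w_e\le1$. Every linearization of size at most $r$ qualifies. Put

$$P=n^4/r,\qquad\lambda=\ln n,\qquad s=\lfloor n/2\rfloor,\qquad\alpha=2r/s^4\le162/P.$$

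Let $U=\{1,\dots,s\}$ and $U'=\{s+1,\dots,2s\}$, and let

$$E=\{(i,j,k,l): i,j\in U,\ k,l\in U'\}.$$

The $s^4$ quadruples of $E$ index distinct variables. We start from the average of all integer solutions and move weight onto the products of positive cost, along a direction that leaves the $r$ constraints unchanged.

### 4.1 Feasible directions

We use the following result.

**Reweighting lemma** (Cohen et al., 2015, Lemma 1). *Let $X$ be a real matrix with $d$ columns, and let $\alpha>0$. There is a diagonal matrix $D$ with diagonal entries in $[0,1]$, at most $d/\alpha$ of them different from 1, such that the orthogonal projector onto the column space of $DX$ has all diagonal entries at most $\alpha$.*

**Lemma 3.** *There are a set $E_0\subseteq E$ with $|E_0|\ge s^4/2$ and a matrix $T\in\mathbb R^{E\times E}$ with the following properties.*

*(i) Every row $T_e$ satisfies $\|T_e\|_\infty\le\alpha$ and $\|T_e\|_2^2\le\alpha$.*

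*(ii) Let $4/n\le\delta\le1/8$, and let $z\in[-\delta,1]^E$ satisfy $\|Tz\|_\infty\le\delta$. Then the continuous relaxation of $L$ has a point with $w_e\ge1/(4\delta n^2)$ for all $e\in E_0$ such that $z_e\ge3/4$.*

*Proof.* Let $M$ be the matrix of coefficients of the variables $w_e$, $e\in E$, in the at most $r$ counted constraints. Apply the reweighting lemma to $M^{\mathsf T}$, and let $\Pi$ be the orthogonal projector onto the column space of $DM^{\mathsf T}$. Set $T=D\Pi$ and $E_0=\{e:D_{ee}=1\}$. Then $|E\setminus E_0|\le r/\alpha=s^4/2$, and

$$M(D-T)=MD(I-\Pi)=0. \tag{11}$$

Since $\Pi$ is an orthogonal projector, $|\Pi_{ef}|\le\sqrt{\Pi_{ee}\Pi_{ff}}\le\alpha$ and $\sum_f\Pi_{ef}^2=\Pi_{ee}\le\alpha$. This proves (i).

For (ii), choose a solution of $L$ for each permutation matrix and take their average. This point has $x_{ij}=1/n$ and $w_e=1/(n(n-1))$ throughout. Let

$$h=(Dz-Tz)/(2\delta),$$

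so that $-1\le h_e\le1/\delta\le n/4$. Multiply $w_e$ by $1+h_e$ for each $e\in E$, and leave all other variables unchanged.

By (11), the counted constraints still hold, and so do those without $w$. The new values lie in $[0,1/n]$, so the bounds and (2) hold too. Finally, if $e\in E_0$ and $z_e\ge3/4$, then $h_e\ge(3/4-1/8)/(2\delta)\ge1/(4\delta)$. □

### 4.2 Choice of the instances

We identify a 0-1 matrix indexed by $U\times U'$ with a bipartite graph on $[n]$. For two such graphs $a$ and $b$, let $a\otimes b$ be the KB costs given by their symmetric adjacency matrices. The value of a permutation is then twice the number of edges of $a$ that it maps to edges of $b$.

An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-10})$. Let $\xi_t$ be independent 0-1 variables of mean $\tau$, and let $\theta$ be a fixed real vector. By the inequalities of Hoeffding and Bernstein, each of the following holds with probability at least $1-2n^{-12}$:

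$$\Big|\sum_t\theta_t(\xi_t-\tau)\Big|=O\big(\sqrt\lambda\,\|\theta\|_2\big), \tag{12}$$

$$\Big|\sum_t\theta_t(\xi_t-\tau)\Big|=O\big(\sqrt{\lambda\tau}\,\|\theta\|_2+\lambda\|\theta\|_\infty\big). \tag{13}$$

For a sum $Y$ of independent 0-1 variables we also use the Chernoff bounds

$$\Pr(Y\ge2\,\mathbb EY)\le\exp(-\mathbb EY/3),\qquad\Pr(Y\ge y)\le2^{-y}\ \text{ if }y\ge6\,\mathbb EY. \tag{14}$$

We call a number $G$ *admissible* if $1\le G\le n/4$ and at least one of the following holds:

$$\text{(a) } G\le\min\{P,\sqrt n\};\qquad\text{(b) } G\le\min\{\sqrt P,n^{2/3}\};\qquad\text{(c) } G\le P/n.$$

**Lemma 4.** *Let $G\ge\lambda^2$ be admissible, and let $p=\lambda/G$. There is a random matrix $a\in\{0,1\}^{U\times U'}$, whose entries have a common mean $\mu\in[n^{-2},9/G]$, with the following properties. Here $\Phi(X)=\sum_{i,k}X_{ik}(a_{ik}-\mu)$.*

*(i) For each fixed $X$, w.h.p. $|\Phi(X)|=O\big(\lambda\sqrt{P/G}\,\|X\|_2\big)$.*

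*(ii) For each fixed $X$ with $\|X\|_\infty\le\alpha$ and $\|X\|_2^2\le\alpha$, w.h.p. $|\Phi(X)|=O(\lambda/G)$.*

*(iii) If $b\in\{0,1\}^{U\times U'}$ is independent of $a$ and has independent entries of mean $p$, then w.h.p. $v(a\otimes b)=O(n^2\mu p)$.*

*Proof.* **Case (a): a random graph.** Let the entries of $a$ be independent with mean $\mu=1/G$. Since $P\ge G$, (i) follows from (12). Since $\alpha=O(1/G)$, (ii) follows from (13).

By (14), w.h.p. $a$ has at most $2s^2\mu$ edges. Fix such an $a$ and a permutation. The number of edges of $a$ mapped to edges of $b$ is a sum of independent 0-1 variables with mean at most $n^2\mu p/2$. Put

$$y=3n^2\mu p=3n^2\lambda/G^2\ge3n\lambda.$$

By (14), this number reaches $y$ with probability at most $n^{-2n}$. A union bound over all permutations gives (iii).

**Case (b): a complete bipartite graph.** Let $\tau=G/s$. Let $\xi_i$ ($i\in U$) and $\xi'_k$ ($k\in U'$) be independent 0-1 variables of mean $\tau$, and put $a_{ik}=\xi_i\xi'_k$. The conditions on $G$ give

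$$\mu=\tau^2\le9/G,\qquad\tau^2s\le G\le P/G,\qquad\tau^3s\le9,\qquad\alpha=O(G^{-2}). \tag{15}$$

Since $G\ge\lambda^2$, (14) shows that w.h.p. both $\sum_i\xi_i$ and $\sum_k\xi'_k$ are at most $2G$. Write

$$\Phi(X)=\sum_i\theta_i(\xi_i-\tau)+\sum_k\theta'_k(\xi'_k-\tau),\qquad\theta_i=\sum_kX_{ik}\xi'_k,\quad\theta'_k=\tau\sum_iX_{ik}. \tag{16}$$

We have $\theta_i=\tau\sum_kX_{ik}+\sum_kX_{ik}(\xi'_k-\tau)$. For each $i$, apply the Cauchy-Schwarz inequality to the first term and (12) to the second. W.h.p. over $\xi'$ we obtain

$$\|\theta\|_2=O\big((\tau\sqrt s+\sqrt\lambda)\,\|X\|_2\big),\qquad\|\theta\|_\infty\le2G\,\|X\|_\infty.$$

The fixed vector $\theta'$ satisfies the same bounds.

Now estimate the two sums in (16), the first one conditionally on $\xi'$. By (12) and (15), w.h.p.

$$|\Phi(X)|=O\big((\sqrt{\lambda\tau^2s}+\lambda)\,\|X\|_2\big)=O\big(\lambda\sqrt{P/G}\,\|X\|_2\big),$$

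which is (i). Under the hypotheses of (ii), (13) and (15) give w.h.p.

$$|\Phi(X)|=O\big((\sqrt{\lambda\tau^3s}+\lambda\sqrt\tau)\sqrt\alpha+\lambda G\alpha\big)=O(\lambda/G).$$

For (iii), fix an $a$ with at most $2G$ non-isolated vertices on each side. These vertices can be placed in at most $n^{4G}$ ways. For each placement, the expected number of edges mapped to edges of $b$ is at most $4G^2p=4G\lambda$. By (14), this number reaches $24G\lambda$ with probability at most $n^{-16G}$. Hence w.h.p. $v(a\otimes b)\le48G\lambda$. Since $G\lambda=s^2\mu p$, (iii) follows.

**Case (c): a star.** Choose $i_0\in U$ uniformly at random, and let $a_{ik}=1$ exactly when $i=i_0$. Then $\mu=1/s\le1/G$, and always

$$\sum_{i,k}(a_{ik}-\mu)^2\le s\le P/G,\qquad\sum_{i,k}|a_{ik}-\mu|\le2s.$$

The first bound gives (i) by the Cauchy-Schwarz inequality. In the setting of (ii), the second gives $|\Phi(X)|\le2s\alpha=O(n/P)=O(1/G)$.

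Finally, $v(a\otimes b)$ is at most twice the maximum degree of $b$. Since $np\ge4\lambda$, (14) shows that w.h.p. every degree is at most $6np$. As $np\le n^2\mu p$, this proves (iii). □

### 4.3 Relaxation strength

**Theorem 4.** *If $G$ is admissible, then $\gamma(L)=\Omega(G/\log^2n)$. This holds even if flows and distances are restricted to symmetric 0-1 matrices.*

*Proof.* Every gap is at least 1, so we may assume $G\ge\lambda^2$. Take $E_0,T$ from Lemma 3 and $a,b,\mu,p$ from Lemma 4. Define $z\in\mathbb R^E$ by

$$z_{ijkl}=(a_{ik}-\mu)(b_{jl}-p).$$

Its entries lie between $-\max\{\mu,p\}$ and 1.

For $e\in E$ and $(j,l)\in U\times U'$, let $X^{e,j,l}$ be the matrix whose $(i,k)$ entry is $T_{e,(i,j,k,l)}$. Put $\theta^e_{jl}=\Phi(X^{e,j,l})$. Then

$$(Tz)_e=\sum_{j,l}\theta^e_{jl}\,(b_{jl}-p).$$

By Lemma 3(i), $\|X^{e,j,l}\|_\infty\le\alpha$ and $\sum_{j,l}\|X^{e,j,l}\|_2^2\le\alpha$. There are at most $n^6$ such matrices, and they do not depend on $a$ or $b$. By Lemma 4(i)-(ii), with probability $1-O(n^{-4})$ we have, for every $e$,

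$$\|\theta^e\|_2^2=O\big(\lambda^2(P/G)\,\alpha\big)=O(\lambda^2/G),\qquad\|\theta^e\|_\infty=O(\lambda/G).$$

Condition on such an $a$, and apply (13) to the entries of $b$, once for each $e$. Together with Lemma 4(iii), this shows that with probability $1-O(n^{-4})$

$$\|Tz\|_\infty=O\Big(\sqrt{\lambda p}\,\frac{\lambda}{\sqrt G}+\frac{\lambda^2}{G}\Big)=O\Big(\frac{\lambda^2}{G}\Big),\qquad v(a\otimes b)=O(n^2\mu p). \tag{17}$$

Let $Z$ be the number of $(i,j,k,l)\in E_0$ with $a_{ik}=b_{jl}=1$. Then $\mathbb EZ\ge s^4\mu p/2=\Omega(n)$. Since $Z\le n^4$, the outcomes violating (17) contribute only $O(1)$ to $\mathbb EZ$. We can therefore fix $a,b$ which satisfy (17) and have $Z\ge s^4\mu p/4$.

Let $\delta=C\lambda^2/G$, where the absolute constant $C\ge1$ is large enough that $\delta\ge\max\{\mu,p,\|Tz\|_\infty\}$. Then $\delta\ge4/n$. If $\delta>1/8$, then $G=O(\lambda^2)$ and there is nothing to prove.

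Otherwise $z_e\ge(7/8)^2>3/4$ on each of the $Z$ quadruples. By Lemma 3(ii),

$$v(L,a\otimes b)\ge\frac{Z}{4\delta n^2}=\Omega(n^2\mu p/\delta).$$

Comparing with (17) gives $\gamma(L)=\Omega(1/\delta)=\Omega(G/\lambda^2)$. □

For general costs the coefficients can be chosen independently, and the argument is shorter. The result is a maximization counterpart of the phenomenon found by Dyer et al. (1986).

**Theorem 5.** *$\gamma^*(L)=\Omega(\min\{n,P\}/\log n)$.*

*Proof.* Let $G=\min\{n/4,P\}$. We may assume $G\ge\lambda$, and put $p=\lambda/G$. Let the $c_e$, $e\in E$, be independent 0-1 variables of mean $p$, and let $c=0$ outside $E$. Put $z_e=c_e-p$ for $e\in E$. With probability $1-o(1)$, all of the following hold:

- $\|Tz\|_\infty=O(\sqrt{\lambda p\alpha}+\lambda\alpha)=O(\lambda/G)$, by (13);
- at least $s^4p/4$ elements of $E_0$ have cost 1, by Chebyshev's inequality;
- $v(c)\le6n^2p$, by (14) and a union bound over permutations, since $n^2p\ge4n\lambda$.

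Fix such a $c$, and take $\delta=C\lambda/G\ge\max\{p,\|Tz\|_\infty\}$ with $C\geq 1$ absolute. If $\delta>1/8$ the claim is trivial. Otherwise Lemma 3(ii) gives $v(L,c)=\Omega(n^2p/\delta)$, and so $\gamma^*(L)=\Omega(G/\lambda)$. □

## 5 Applications

Let $\gamma(n,r)$ and $\gamma^*(n,r)$ be the infima of $\gamma(L)$ and $\gamma^*(L)$ over all linearizations of size at most $r$, in the sense of Definition 1.

### 5.1 Koopmans-Beckmann costs

**Theorem 6.** *For $4n^2\le r\le n^4$, and with $\Gamma$ as in Table 1,*

$$\Omega\big(\Gamma(n,r)/\log^2n\big)\ \le\ \gamma(n,r)\ \le\ O\big(\Gamma(n,r)\big).$$

*For $r\le n^{7/2}$ the upper bound is attained without auxiliary variables.*

*Proof.* The number $G=\Gamma(n,r)$ lies in $[1,n/4]$. It satisfies (a) for $r\ge n^3$, (b) for $n^{7/3}\le r\le n^3$, and (c) for $r\le n^{7/3}$. So it is admissible, and Theorem 4 gives the lower bound.

For $r\le n^{7/2}$, take $q=\min\{n,\lfloor r/(2n^2)\rfloor-1\}\ge1$. By Theorem 1, $L_q$ has size at most $r$. Moreover $q\ge\min\{n,r/(6n^2)\}$, so $g=O(\max\{1,n^3/r\})$. The bound $O(g+n^{2/3})$ of Theorem 2 gives the first two rows of Table 1, and the bound $O(\sqrt{ng})$ gives the next two.

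For $r\ge n^3$, take $q=\lfloor(r/2)^{1/4}\rfloor$. By Theorem 3, $L'_q$ has size at most $r$ and

$$\gamma(L'_q)\le\gamma^*(L'_q)=O(n^4/r). \tag{18}$$

This gives the last row. □

The compact linearization (3) has fewer than $2n^3$ constraints and gap $O(\sqrt n)$. We can now say how far either figure can be improved.

**Corollary 1.** *For the maximum QAP with non-negative KB costs, and linearizations as in Definition 1:*

*(i) gap $O(\sqrt n)$ requires size $\Omega(n^3/\log^4n)$;*

*(ii) for fixed $0<\varepsilon\le1/2$ and $n\to\infty$, gap $O(n^{1/2-\varepsilon})$ requires size $\Omega(n^{7/2+\varepsilon}/\log^2n)$;*

*(iii) gap $O(n^{2/3})$ is attained with $O(n^{7/3})$ equations and no auxiliary variables, and requires size $\Omega(n^{7/3}/\log^2n)$.*

*Proof.* Both $\gamma(n,r)$ and $\Gamma(n,r)$ are non-increasing in $r$. By Theorem 6, gap $O(n^\beta)$ with size at most $r\in[4n^2,n^4]$ forces $\Gamma(n,r)=O(n^\beta\log^2n)$. Solving for $r$ in the third, fifth and first rows of Table 1 gives the three lower bounds. The upper bound in (iii) is Theorem 6 at $r=n^{7/3}$. □

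### 5.2 General costs

For the general form of the QAP (Lawler, 1963), the trade-off has only two regimes.

**Corollary 2.** *For $4n^2\le r\le n^4$,*

$$\Omega\big(\min\{n,n^4/r\}/\log n\big)\ \le\ \gamma^*(n,r)\ \le\ O\big(\min\{n,n^4/r\}\big).$$

*Proof.* The lower bound is Theorem 5. For the upper bound, use $L_1$ and Theorem 2 when $r\le n^3$, and (18) when $r\ge n^3$. □

On general non-negative costs, the worst-case gap of the compact linearization is therefore within a factor $O(\log n)$ of that of $L_1$, which has at most $4n^2$ equations. Its polynomial advantage in Theorem 6 comes from the product form of the costs.

## 6 Conclusion

We have determined, up to a factor $O(\log^2n)$, how the best integrality gap of a cost-independent linearization of the maximum Koopmans-Beckmann problem depends on its number of constraints. Neither the size exponent nor the gap exponent of the compact linearization can be lowered without raising the other. Below its size, summing its equations in groups is optimal within the same factor, even among linearizations with arbitrary coefficients and auxiliary variables.

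These results concern the worst-case continuous relaxation, and we make no claim about Branch-and-Bound running times. We leave open the exact logarithmic factors, and the trade-off for $r>n^{7/2}$ when only polynomially many auxiliary variables are allowed.
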